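# Acceleration without Smoothness: Separating Nesterov's Method from the Heavy Ball Method at the Kinks of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The training loss of a ReLU network has kinks, and with regularization its minimizers can lie on them. Analyses of momentum methods usually discard the kinks or treat them as errors that momentum amplifies. We show that kinks separate the heavy ball (HB) method from Nesterov's accelerated gradient (NAG) method. Consider any finite maximum of smooth functions and a minimizer with quadratic growth. Unmodified NAG, using one subgradient per step, reaches accuracy $\epsilon$ in $O(\epsilon^{-1/2}\log(1/\epsilon))$ iterations, whereas earlier guarantees are of order $1/\epsilon$. The result is global for convex objectives and local for non-convex ones. It needs no genericity, constraint qualification or strict complementarity, and it applies to ReLU networks of any depth whose kinks at the minimizer are convex. In contrast, HB with any constant hyper-parameters needs $\Omega(1/\epsilon)$ iterations on a planar convex example, and $\Omega(\epsilon^{-3/4})$ on an over-parameterized two-layer ReLU network with weight decay. NAG attains the accelerated rate on both, from the same initialization.

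## 1 Introduction

HB [Polyak, 1964] and NAG [Nesterov, 1983] are the two standard ways to add momentum to gradient descent. Their updates differ by one term, the gradient correction, which is proportional to the difference of two consecutive gradients [Shi et al., 2022].

Liu et al. [2024] asked whether this term makes NAG faster in training over-parameterized ReLU networks. Using high-resolution differential equations, they obtained a larger decay exponent for NAG than for HB. Both exponents come from upper bounds, and they differ by a constant factor. In that analysis the gradient correction appears as the Hessian times the velocity. The Hessian of a ReLU loss contains a delta function on every kink, which is dropped because it vanishes almost everywhere.

In the actual algorithm, however, the gradient correction is largest when a kink is crossed. If the minimizer lies on a kink, the iterates keep crossing it. This happens under weight decay even with two samples, and non-differentiable minimizers are known to arise in other ReLU models [Laurent and von Brecht, 2018].

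The standard theory predicts no acceleration here. With learning rate $\eta$, each step may cause an error of order $\eta$. Accelerated momentum remembers about $\eta^{-1/2}$ steps, so the error bound is of order $\sqrt\eta$, which cancels the gain in speed. We prove that for NAG these errors do not accumulate, while for HB they can. The paper makes three contributions.

- We prove that NAG converges at the rate $e^{-c\sqrt\eta\,t}$ down to an error $O(\eta)$ at every minimizer with quadratic growth of a finite maximum of smooth functions. The kinks may be curved, tangent or linearly dependent.
- We prove lower bounds for HB that hold on one instance for all constant hyper-parameters at once. They come from a resonance that HB cannot avoid at a slightly tilted kink.
- We apply both results to ReLU networks. This gives a polynomial gap between optimally tuned NAG and optimally tuned HB, in discrete time and with full-batch gradients.

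## 2 Related Works

### 2.1 Momentum methods

For very wide unregularized networks, HB and NAG have accelerated guarantees of the same order [Wang et al., 2021; Liu et al., 2022]. On smooth strongly convex functions, Goujaud et al. [2025] showed that no tuning of HB accelerates in the worst case, using functions and cycles adapted to the tuning. Ma and Zhang [2026] give a lower bound in the smooth convex case. Wang et al. [2026] distinguish the two methods under mini-batch noise.

For nonsmooth strongly convex problems, order $1/\epsilon$ is optimal in high dimension [Nemirovski and Yudin, 1983], and Tao et al. [2020] attain it with Nesterov's extrapolation. The accumulation of errors under acceleration is analyzed by Devolder et al. [2013]. Chen et al. [2026] prove that NAG accelerates on nonsmooth sample averages down to the scale at which these stop resembling their smooth expectation. For a fixed kink, their error bound is again of order $\sqrt\eta$. Table 1 summarizes the comparison.

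*Table 1: Iteration bounds on a nonsmooth objective as $\epsilon\to0$, without logarithms.*

| | Objective | HB | NAG |
|---|---|---|---|
| Devolder et al. [2013] | strongly convex | – | $O(\epsilon^{-1})$ |
| Tao et al. [2020] | strongly convex | – | $O(\epsilon^{-1})$ |
| **This work** | finite maximum, quadratic growth | $\Omega(\epsilon^{-1})$ (Example 1) | $O(\epsilon^{-1/2})$ |
| **This work** | two-layer ReLU network | $\Omega(\epsilon^{-3/4})$ (Example 2) | $O(\epsilon^{-1/2})$ |

### 2.2 Nonsmooth structure

Smoothing accelerates nonsmooth problems whose structure is known [Nesterov, 2005]. Specially designed methods converge linearly or nearly linearly without that knowledge [Davis and Jiang, 2022; Zhang and Sra, 2025]. They use inner searches or bundles of gradients, and they are asymptotically faster than the methods studied here. Our subject is the momentum update as it is used in training.

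Several earlier ideas are related to our proofs. The splitting into smooth and sharp directions comes from Lemaréchal et al. [2000]. Attouch et al. [2012] connected Hessian damping with inelastic shocks in continuous time. On the function $|u|$ with momentum $1$, NAG is a second-order sigma-delta modulator, a family whose stability is well studied [Yılmaz, 2002]. On the same function, HB is a discrete twist map whose lattice versions can have escaping orbits [Zhang and Vivaldi, 1998; Alwani and Vivaldi, 2018].

## 3 Preliminary

### 3.1 Problem setting

We write $|\cdot|$ for the Euclidean and Frobenius norms. Our network is that of Liu et al. [2024], with a ridge penalty added to the loss:

$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad \ell(W)=\frac12\sum_{i}\big(f(W,x_i)-y_i\big)^2+\frac\lambda2|W-\bar W|^2. \tag{1}$$

Here $\sigma(u)=\max\{u,0\}$, the inputs are unit vectors in $\mathbb R^d$, the signs $a_r=\pm1$ are fixed, and $\lambda>0$. The choice $\bar W=0$ is weight decay. Backpropagation uses $\sigma'(0)=1$.

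For a general objective $\ell(w)$, let $g_t$ be the gradient returned at $w_t$. With $w_{-1}=w_0$ and $g_{-1}=0$, the two methods are

$$\begin{aligned}\text{HB:}\quad&w_{t+1}=w_t+\beta(w_t-w_{t-1})-\eta g_t,\\ \text{NAG:}\quad&w_{t+1}=w_t+\beta(w_t-w_{t-1})-\eta g_t-\beta\eta(g_t-g_{t-1}).\end{aligned}$$

Throughout, $\eta>0$ and $\beta\in[0,1)$ are constant, and $\gamma=1-\beta$. Let $\ell^*$ be the value at the minimizer under consideration. Momentum iterates oscillate, so we measure the *settling time* $T_\epsilon$: the least $T$ such that $\ell(w_t)-\ell^*\le\epsilon$ for all $t\ge T$.

**Assumption 1.** On an open ball $U$ centered at $w^*$, we have $\ell=\max_{i\le k}\ell_i$, where the pieces $\ell_i$ have Lipschitz gradients, and $\ell(w)-\ell^*\ge\frac\mu2|w-w^*|^2$ with $\ell^*=\ell(w^*)$ and $\mu>0$. In addition, one of the following holds.

- **(C)** $\ell$ is convex and equals $\max_i\ell_i$ on the whole space, and the $\nabla\ell_i$ are locally Lipschitz.
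- **(L)** Each $\ell_i$ is $C^2$ on $U$.

The method receives $g_t=\nabla\ell_{j_t}(w_t)+e_t$, where $j_t$ is any index with $\ell_{j_t}(w_t)=\ell(w_t)$, and $e_t$ is any error with $|e_t|\le\sqrt\eta$. It does not know the pieces.

### 3.2 Small-scale view of NAG

Kinks act at distances of order $\eta$, so we use $\eta$ as the unit of length. Fix $b>0$, and put $h=\sqrt\eta$ and $\gamma=bh$. Define

$$z_t=\frac{w_t-w^*}\eta,\qquad\phi_i(z)=\frac{\ell_i(w^*+\eta z)-\ell^*}\eta,\qquad\Phi=\max_i\phi_i,\qquad p_i=\nabla\ell_i(w^*).$$

Then $\nabla\phi_i$ is bounded and $O(h^2)$-Lipschitz, and $\Phi(z)\ge\frac\mu2h^2|z|^2$. With $v_{-1}=0$, NAG becomes

$$v_t=\beta v_{t-1}-g_t,\qquad z_t-z_{t-1}=\beta v_{t-1}-g_{t-1}=v_t+g_t-g_{t-1}. \tag{2}$$

The last two terms telescope, and this is the effect of the gradient correction.

Define the energy, and the energy with the friction losses added back:

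$$E_t=\tfrac12|v_t|^2+\Phi(z_t),\qquad\hat E_t=E_t+\tfrac{1-\beta^2}2\sum_{q<t}|v_q|^2.$$

Since $\beta v_{t-1}=v_t+g_t$,

$$\hat E_t-\hat E_{t-1}=\Phi(z_t)-\Phi(z_{t-1})-\langle g_t,v_t\rangle-\tfrac12|g_t|^2. \tag{3}$$

Fix $M>0$. A *window of level $R$* is a stretch of a run, relabeled $0\le t\le N$, with $N\le\lceil M/h\rceil$, on which $w_t\in U$ and $E_t\le3R^2$. A sequence of windows, with varying $h$, is *admissible* if $R\to\infty$ and $Rh$ is bounded. Under (L) we also require $Rh\to0$.

The symbols $O$ and $o$ refer to such a sequence and are uniform over the window. Their constants may depend on $\ell,U,b,M$ and the bound on $Rh$. We have

$$|v_t|=O(R),\qquad|z_t|=O(R/h),\qquad\hat E_t-\hat E_{t-1}\le C. \tag{4}$$

The last bound follows from (3), because

$$\Phi(z_t)-\Phi(z_{t-1})\le\phi_{j_t}(z_t)-\phi_{j_t}(z_{t-1})=\langle g_t,v_t+g_t-g_{t-1}\rangle+O(Rh+R^2h^2).$$

Summing (4) over a window allows an energy gain of order $1/h$. This is the classical error $\sqrt\eta$ in the original units, and it is the bound we must improve.

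## 4 Main results

We first give the lower bounds for HB, then the upper bound for NAG, and then the consequences for networks.

### 4.1 Convergence analysis of HB

We use two examples. In each, the accuracy $\epsilon$ enters only through a small tilt $\delta$, and the starting point is fixed independently of $\epsilon$.

**Example 1.** Let $\ell^\delta(u,s)=|u|+\delta u+s^2/2$ with $\delta=\epsilon^2$ and $\operatorname{sgn}0=0$. Start from any point with $s\ne0$.

**Example 2.** Let $\ell^\delta$ be the loss (1) with $d=2$, $\lambda=1$ and $\bar W=0$. The samples are $x_\pm=(\pm1,0)$ with labels $y_\pm=1\pm\delta$, where $\delta=\epsilon^{3/4}$. The width $m$ is any multiple of $4$. Half of the neurons are *positive* ($a_r=1$) and half are *negative* ($a_r=-1$).

Write $w_r=(u_r,s_r)$. Start from any $W_0$ such that $|W_0|\le1$, some $s_r\ne0$, and the positive neurons are split evenly between $u_r>0$ and $u_r<0$. A small Gaussian initialization drawn in antipodal pairs has these properties with high probability.

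**Theorem 1.** *There is $c>0$ such that, for all sufficiently small $\epsilon$, HB with any $\eta>0$ and $\beta\in[0,1)$ satisfies*

$$T_\epsilon\ge c\,\epsilon^{-1}\ \text{ in Example 1},\qquad T_\epsilon\ge c\,\epsilon^{-3/4}\ \text{ in Example 2}.$$

**Remark 1.** The subgradient method ($\beta=0$) solves Example 1 in $O(\epsilon^{-1}\log(1/\epsilon))$ steps. So HB gains at most a logarithm there.

The proof has three parts.

1. The smooth coordinate $s$ forces a fast tuning to have a large learning rate and little friction.
2. With little friction, the tilt drives the coordinate $u$ into resonance with the kink.
3. The resulting oscillation exceeds the accuracy $\epsilon$.

The first part uses two facts about linear recursions.

**Lemma 1.** *There are absolute constants $\kappa_0,c_0,C>0$ with the following properties. Let $0<\kappa\le\kappa_0$ and $X_{t+1}=X_t+\beta(X_t-X_{t-1})-\kappa(X_t-Y_t)$.*

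*(a) If $Y\equiv0$, $X_{-1}=X_0=1$, and $|X_t|\le c_0$ for all $t\ge T$, then $2T\ge\max\{\gamma/\kappa,1/\gamma\}$.*

*(b) For any initial values, $\limsup|X_t|\le C(1+\sqrt\kappa/\gamma)\sup|Y_t|$.*

The second part is the next lemma. It holds for every initial state.

**Lemma 2.** *There is an absolute constant $c_1>0$ with the following property. Let $n\ge1$, $0\le\gamma\le c_1n^{-2}$, $0\le\zeta_t\le c_1n^{-3}$ and $\sum_t\zeta_t=\infty$. Then every real solution of*

$$z_{t+1}=z_t+(1-\gamma)(z_t-z_{t-1})-\operatorname{sgn}z_t-\zeta_t$$

*has $\sup_t|z_t|>n^2$.*

The lemmas and the theorem are proved in Sections A.1–A.3.

### 4.2 Convergence analysis of NAG

**Theorem 2.** *Let Assumption 1 hold and fix $b>0$. There are $\Delta,\eta_0,c,C>0$ such that, if $\eta\le\eta_0$, $\beta=1-b\sqrt\eta$, $w_0\in U$ and $\ell(w_0)-\ell^*\le\Delta$, then NAG satisfies*

$$\ell(w_t)-\ell^*\le6e^{-c\sqrt\eta\,t}\big(\ell(w_0)-\ell^*\big)+C\eta\qquad\text{for all }t\ge0.$$

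*Under (L), the iterates stay in $U$. Under (C), $\Delta$ may be prescribed arbitrarily and the condition $w_0\in U$ may be dropped. Taking $\eta$ proportional to $\epsilon$ gives $T_\epsilon=O(\epsilon^{-1/2}\log(1/\epsilon))$.*

**Remark 2.** The term $C\eta$ is sharp. On $|w|$ with $g_t=\pm1$, NAG has $|w_{t+1}-(1+\beta)w_t+\beta w_{t-1}|\ge\eta$ at every step. The constants depend on the objective, and the classical lower bound shows that they cannot be uniform in the dimension and the number of pieces.

**Remark 3.** No knowledge of the objective is needed for tuning. For a horizon $T$, the choice $b=1$ and $\eta=T^{-2}\log^4T$ gives error $O(T^{-2}\log^4T)$.

**Remark 4.** Case (C) includes strongly convex piecewise smooth functions that are not presented as a maximum. Suppose the $\nabla\ell_i$ are $L$-Lipschitz, and every point lies in one of the closed sets $S_i=\{\ell=\ell_i,\ \nabla\ell_i\in\partial\ell\}$, which we may take to be nonempty. Then $\ell\ge\ell_i-\frac L2\operatorname{dist}(\cdot,S_i)^2$.

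There is a function $\varrho_i$ comparable to this distance, with $|\nabla\varrho_i|+\varrho_i|\nabla^2\varrho_i|$ bounded off $S_i$ [Stein, 1970, Chapter VI, Theorem 2]. So $\ell=\max_i(\ell_i-C\varrho_i^2)$. The new pieces have Lipschitz gradients, which are unchanged on $S_i$.

The proof of Theorem 2 also has three parts.

1. Over a block of fixed length, the errors made at kinks almost cancel.
2. Over a whole window, the energy gained is negligible whenever the energy is large.
3. Friction then removes a fixed fraction of the energy in each window.

The first lemma replaces the descent lemma of smooth optimization.

**Lemma 3.** *There are $\alpha<1$ and $C$ such that the following holds for every fixed $n$. Eventually along an admissible sequence with $Rh\to0$, every block of $n$ steps in the window satisfies*

$$\hat E_{s+n}-\hat E_s\le Cn^\alpha-\frac1{2n}\Big|\sum_{t=s+1}^{s+n}p_{j_t}\Big|^2.$$

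The next lemma is the main step. The level $R$ may tend to infinity arbitrarily slowly compared with the length of the window.

**Lemma 4.** *Along every admissible sequence, $\max_{0\le s\le t\le N}(\hat E_t-\hat E_s)=o(R^2)$.*

**Lemma 5.** *There is $C_0$, depending only on $\mu$ and $b$, such that along every admissible sequence*

$$\sum_{t=1}^NE_t\le C_0\sum_{t=0}^{N-1}|v_t|^2+(C_0+o(1))\frac{R^2}h.$$

These lemmas are proved in Sections A.4–A.6.

*Proof of Theorem 2.* We arrange that $\{w\in U:\ell(w)-\ell^*\le6\Delta\}$ has positive distance from the boundary of $U$. Under (L), take $\Delta$ small. Under (C), enlarge $U$ to contain the whole sublevel set; convexity preserves quadratic growth with a smaller $\mu$. Put $M=4(2C_0/b+C_0+1)$ and $N=\lceil M/h\rceil$.

We claim that there is $R_0$ with the following property, after decreasing $\Delta$ in case (L). If $R\ge R_0$, $R^2h^2\le2\Delta$, $w_s\in U$ and $E_s\le R^2$, then $[s,s+N]$ is a window of level $R$, and $E_{s+N}\le R^2/2$.

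Otherwise there is a sequence of counterexamples with $R\to\infty$, and with $Rh\to0$ in case (L). Relabel $s=0$, and take the longest window $[0,N']$ with $N'\le N$. Lemma 4 gives $E_{N'}\le(1+o(1))R^2$. The next step moves $w$ by $O(Rh^2)=o(1)$, so it stays in $U$. By the proof of (4), it raises $E$ by at most $C$. Hence $N'=N$ eventually.

Lemma 4 also gives $\frac{bh}2\sum_{t<N}|v_t|^2\le(1+o(1))R^2$. By Lemma 5 and the choice of $M$, some time in the window has $E_t\le R^2/4$. Applying Lemma 4 from that time gives $E_N\le(\frac14+o(1))R^2$, a contradiction.

For small $\eta$, apply the claim successively with $R^2=\max\{2^{-j}E_0,R_0^2\}$ for $j=0,1,\dots$. This yields $E_t\le6\cdot2^{-t/N}E_0+3R_0^2$. Multiply by $\eta$ and use $\eta E_0=\ell(w_0)-\ell^*+O(\eta)$. ∎

### 4.3 Consequences for ReLU networks

Consider a feedforward ReLU network of any depth, whose loss is a $C^2$ function of the weights and the outputs on the samples. Let $Z$ be the set of (unit, sample) pairs with zero preactivation at $w^*$. For $S\subseteq Z$, let $\ell_S$ be the loss obtained by replacing the ReLU with the identity on $S$ and with zero on $Z\setminus S$.

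We say that $w^*$ has *convex kinks* if, for every $S$, the backpropagated derivative of $\ell_S$ with respect to the output of each pair in $Z$ is positive at $w^*$.

**Theorem 3.** *Theorem 2 applies to NAG with backpropagation near $w^*$ in each of the following cases.*

*(a) The network has any depth, and $w^*$ is a local minimizer with convex kinks and quadratic growth as in Assumption 1.*

*(b) The loss is (1), with any width. Every set of at most $d$ inputs is linearly independent, the label vector lies outside a set of measure zero, and $w^*$ is any local minimizer with no zero neuron.*

**Remark 5.** Let $d\ge3$, let the $a_r$ be independent uniform signs, and let $\bar W$ be a standard Gaussian initialization. With probability tending to one as $m\to\infty$, no local minimizer with loss at most $\ell(\bar W)$ has a zero neuron.

Indeed, moving a zero neuron toward $\bar w_r$ must not lower the loss, so $\lambda|\bar w_r|\le m^{-1/2}\sum_i|f(W,x_i)-y_i|$. The sum is bounded in probability, and $\Pr(\min_r|\bar w_r|\le Cm^{-1/2})=O(m^{1-d/2})$. Thus for wide networks, (b) covers every local minimizer below the initial loss.

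On the two examples, the guarantee holds from the starting points of Theorem 1.

**Theorem 4.** *In Examples 1 and 2, there are $c,C>0$, independent of $\epsilon$, such that for small $\epsilon$, NAG with $\eta=c\epsilon$ and $\beta=1-3\sqrt\eta$ has $T_\epsilon\le C\epsilon^{-1/2}\log(1/\epsilon)$.*

Up to a logarithm, NAG is therefore faster than optimally tuned HB by a factor $\epsilon^{-1/2}$ in Example 1, and by at least $\epsilon^{-1/4}$ on the network. The proofs are in Sections A.7 and A.8.

## 5 Conclusion and Future Work

The gradient correction lets NAG keep its accelerated rate at nonsmooth minimizers with finitely many pieces, however degenerate their arrangement. HB does not share this property, and the resulting gap on ReLU networks is polynomial.

The results have several limits. The constants in Theorem 2 come from a compactness argument, and their dependence on the width is unknown. The general non-convex statement is local, and it covers neither concave kinks nor non-isolated minimizers. The lower bounds concern constant hyper-parameters and use a tilt that depends on $\epsilon$. It remains open whether HB is polynomially slower on a typical fixed dataset, and whether the exponent $3/4$ can be raised to $1$.

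## A Supplementary materials

### A.1 Proof of Lemma 1

The characteristic polynomial is $x^2-(1+\beta-\kappa)x+\beta$. If its roots are not real, they equal $\sqrt\beta e^{\pm i\omega}$, where

$$4\sqrt\beta\sin^2(\omega/2)=\kappa-(1-\sqrt\beta)^2.$$

When $\gamma^2<\kappa\le\kappa_0$, this case occurs and $\omega$ is comparable to $\sqrt\kappa$.

(a) Until $X$ first drops below $1/2$, its increments lie in $[-\kappa/\gamma,0]$. So $2T\ge\gamma/\kappa$, which proves both bounds if $\gamma^2\ge\kappa$.

Otherwise $X_t=A\beta^{t/2}\cos(\omega t+\varphi)$ with $|A|\ge1$. Within $C/\sqrt\kappa\le C/\gamma$ steps after $T$, the cosine has modulus at least $1/2$. Hence $\beta^{T/2}\le C'c_0\le1/2$. Since $\beta^T\ge1-\gamma T$, we get $2T\ge1/\gamma$.

(b) The homogeneous solutions decay, so it suffices to bound the $\ell^1$ norm of the impulse response. If the roots are real, they lie in $[0,1)$, and the response is nonnegative with sum $1$. Otherwise its terms are at most $\kappa\beta^{t/2}\min\{t+1,1/\sin\omega\}$ in modulus. Their sum is at most $4$ if $\gamma^2\ge\kappa$, and at most $C\sqrt\kappa/\gamma$ if $\gamma^2<\kappa$. ∎

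### A.2 Proof of Lemma 2

Suppose $|z_t|\le n^2$ for all $t$. All implied constants in this proof are absolute. With $d_t=z_t-z_{t-1}$,

$$d_{t+1}=d_t-\operatorname{sgn}z_t-\nu_t,\qquad\nu_t=\gamma d_t+\zeta_t.$$

We have $|\nu_t|\le3c_1$, so the second differences of $z$ are at most $2$. Together with $|z_t|\le n^2$, this gives $|d_t|=O(n)$, and then $\nu_t=O(c_1/n)$. Call a maximal interval of constant nonzero sign of $z$ an *arc*. On an arc, $d_t$ moves monotonically by at least $1/2$ per step, so an arc lasts $O(n)$ steps.

**The tilt forces a resonance.** Modulo $1$, the quantity $d_t+\gamma z_{t-1}$ decreases by exactly $\zeta_t$ per step. Fix a large $K$. Since $\sum\zeta_t=\infty$, there is a period of $Kn^2$ steps during which this quantity is within $O(Kc_1/n)$ of $\frac14+\mathbb Z$. We work in this period, with $Kc_1$ small.

If $z_{t-1}z_t\le0$, then $|z_{t-1}|=O(n)$, so $d_t$ itself is within $O(Kc_1/n)$ of $\frac14+\mathbb Z$. In particular $|d_t|\ge1/5$. Thus zeros of $z$ are isolated, and $z$ changes sign through each of them.

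Let $r_j$ be the value of $|d_t|$ on the step that leaves the $j$-th arc. These steps alternate in direction, so the $r_j$ lie alternately near $\frac14+\mathbb Z$ and $\frac34+\mathbb Z$. Therefore

$$|r_{j+1}-r_j|\ge\tfrac12-O(Kc_1/n). \tag{5}$$

**The speeds have no local maximum.** On an arc of sign $\varsigma$, put $A_t=d_t^2+\varsigma(z_t+z_{t-1})$. For $t$ in the arc, $A_{t+1}-A_t=-\nu_t(d_t+d_{t+1})$. It follows that $A_t-\frac23\gamma\varsigma d_t^3$ changes by $O(c_1/n)$ per step.

Let $A_j^-$ be the value of $A$ for arc $j$ on the step leaving it, and let $A_j^+$ be the value for arc $j+1$ on the step entering it. Summing over arc $j$ gives

$$A_j^-=A_{j-1}^+-\tfrac23\gamma(r_{j-1}^3+r_j^3)+O(c_1). \tag{6}$$

If no zero separates arcs $j$ and $j+1$, then $A_j^\pm=r_j^2\pm x$ for some $|x|\le r_j$. If a zero separates them, both values equal $r_j^2+r_j+O(c_1)$. In either case,

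$$|A_j^\pm-r_j^2|\le r_j+O(c_1),\qquad A_j^-+A_j^+\ge2r_j^2-O(c_1). \tag{7}$$

By (6) and (7), $|r_j^2-r_{j-1}^2|\le(1+O(c_1))(r_j+r_{j-1})$, so $|r_j-r_{j-1}|\le2$. Hence $\gamma|r_{j+1}^3-r_{j-1}^3|=O(c_1)$. Subtracting (6) for $j+1$ from (6) for $j$, and using (7), we obtain

$$2r_j^2\le(r_{j-1}^2+r_{j-1})+(r_{j+1}^2+r_{j+1})+O(c_1).$$

If $r_j$ exceeded both neighbors, (5) would give $r_j^2\ge r_{j\pm1}^2+r_{j\pm1}+\frac14-O(Kc_1)$. This contradicts the last display.

So $(r_j)$ first decreases and then increases, by at least $1/4$ each time. As $0\le r_j=O(n)$, the period contains $O(n)$ arcs and lasts $O(n^2)$ steps, with an absolute constant. Choosing $K$ larger than this constant, and then $c_1$ small, gives a contradiction. ∎

### A.3 Proof of Theorem 1

Suppose $T=T_\epsilon<\infty$. In both examples, a coordinate $s$ with nonzero initial value follows HB on $s^2/2$, and $|s_t|\le\sqrt{2\epsilon}$ for $t\ge T$. Boundedness forces $\eta\le4$, since otherwise this solution contains a characteristic root below $-1$.

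We show below that $\eta\le C\epsilon$. Given this, put $n^2=C'\epsilon/\eta\ge1$ for a large constant $C'$. Lemma 1(a) then yields

$$1/\gamma\le2T,\qquad\gamma n^2\le C\epsilon T,\qquad n^2\le C\epsilon T^2. \tag{8}$$

**Example 1.** For $t\ge T$ we have $|u_t|\le2\epsilon$. Since $\delta\ne0$, the sequence $u_t$ is not eventually zero. At a time $t>T$ with $u_t\ne0$, the gradient has modulus at least $1/2$, so the update gives $\eta\le C\epsilon$.

The sequence $z_t=u_t/\eta$ satisfies the recursion of Lemma 2 with $\zeta_t=\epsilon^2$, and $|z_t|\le n^2$ for $t\ge T$. If $T<c/\epsilon$, then (8) gives $\gamma n^2\le Cc$ and $\zeta_tn^3\le C\sqrt\epsilon$. For small $c$ and $\epsilon$, this contradicts Lemma 2.

**Example 2.** Suppose that $m\theta_\pm$ positive neurons have $\pm u_r>0$. Write $f(W,x_\pm)=F_\pm-G_\pm$, where $F_\pm\ge0$ comes from the positive neurons and $G_\pm\ge0$ from the negative ones. By Cauchy–Schwarz, producing $F_\pm$ costs a penalty of at least $F_\pm^2/(2\theta_\pm)$. The least possible loss for this split is therefore

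$$\frac{y_+^2}{2(1+\theta_+)}+\frac{y_-^2}{2(1+\theta_-)},\qquad\theta_++\theta_-\le\tfrac12.$$

For small $\delta$, the optimal split is $\theta_\pm=1/4$, and $\min\ell^\delta=\frac45(1+\delta^2)$. At a minimizer, the negative neurons vanish, the positive ones have $|u_r|=4y_\pm/(5\sqrt m)$, and the residuals $D_\pm=f(W,x_\pm)-y_\pm$ equal $-\frac45y_\pm$.

For $t\ge T$, coercivity puts $W_t$ within $o(1)$ of the finite set of minimizers of $\ell^0$, as $\epsilon\to0$. Setting $u_r=0$ for a negative neuron then lowers the loss by at least a constant times $|u_r|$. So these neurons have $|u_r|\le C\epsilon$, and $G_\pm\le C\epsilon$.

A positive neuron cannot change sign after time $T+1$. Indeed, suppose its coordinate $u_t$ is negative. Then $u_t-u_{t-1}\le o(1)$, its gradient is $o(1)$, and $\eta\le4$, so $u_{t+1}-u_t\le o(1)$. The other sign is symmetric.

Summing the updates of the positive neurons on each side, we find that $X_\pm=F_\pm-y_\pm/5$ satisfies the recursion of Lemma 1 with $\kappa=5\eta/4$ and $Y=G_\pm/5$. Also,

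$$D_\pm=-\tfrac45y_\pm+X_\pm-G_\pm.$$

Fix one negative neuron. The gradient in its coordinate $u$ is

$$m^{-1/2}\big(-D_+\mathbf 1\{u\ge0\}+D_-\mathbf 1\{u\le0\}\big)+u. \tag{9}$$

Since $X_\pm$ is bounded, the time averages of $X_\pm-G_\pm/5$ tend to zero. The time averages of $D_+-D_-$ are therefore eventually $-\frac85\delta+O(\epsilon)$, which is bounded away from zero. By (9), $u_t$ is not eventually zero. As in Example 1, this gives $\eta\le C\epsilon$.

Now suppose $T<c\epsilon^{-3/4}$. Lemma 1(b) and (8) give

$$\limsup|X_\pm|\le C\epsilon(1+\sqrt\epsilon\,T)\le C\epsilon+Cc\delta.$$

For small $c$ and $\epsilon$, and large $t$, the gradient (9) thus equals $\frac4{5\sqrt m}(\operatorname{sgn}u_t+\zeta_t)$ with $\delta/2\le\zeta_t\le3\delta$. The sequence $z_t=5\sqrt m\,u_t/(4\eta)$ satisfies the recursion of Lemma 2, and $|z_t|\le n^2$. By (8), $\gamma n^2\le C\epsilon^{1/4}$ and $\zeta_tn^3\le Cc^3$. This contradicts Lemma 2. ∎

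### A.4 Proof of Lemma 3

Fix a block $[t_0,t_0+n]$ and put $\rho_i(t)=\langle\nabla\phi_i(z_{t_0}),v_t\rangle$. Inside the block, $|z_t-z_{t_0}|\le CnR$. Since $Rh\to0$, (2) and Taylor expansion give $g_t=p_{j_t}+o(1)$ and

$$\begin{gathered}\rho_i(t)-\rho_i(t-1)=-\langle p_i,p_{j_t}\rangle+o(1),\qquad\langle g_t,v_t\rangle=\rho_{j_t}(t)+o(1),\\ \phi_i(z_t)-\phi_i(z_s)=\sum_{s<q\le t}\rho_i(q)+O(1).\end{gathered}\tag{10}$$

The last identity uses the telescoping in (2). The constants in this proof do not depend on $n$. Because $n$ is fixed, all accumulated $o(1)$ terms are eventually smaller than $1$.

Let $\xi$ be the mean of $p_{j_t}$ over $t_0<t\le t_0+n$, and define

$$\Gamma(s,t)=\hat E_t-\hat E_s+\sum_{s<q\le t}\big(\langle\xi,p_{j_q}\rangle-\tfrac12|\xi|^2\big).$$

This quantity is additive over intervals, and by (4) it is at most $C$ on a single step. We must show that $\Gamma(t_0,t_0+n)\le Cn^\alpha$.

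**Step 1: cancellation between tight times.** Let $J$ be a set of indices and let $l\ge1$. Call $t$ *$l$-tight* if, for all $i,j\in J$,

$$|\rho_i(t)-\rho_j(t)|\le C_1l,\qquad|\phi_i(z_t)-\phi_j(z_t)|\le C_1l^2.$$

The constant $C_1$ is fixed in Step 2. We claim that $\Gamma(s,t)\le Cl^2$ if $s<t$ are $l$-tight and $j_q\in J$ throughout $[s,t]$.

Let $\bar p=\sum_{i\in J}c_ip_i$, with $\sum c_i=1$, be the point of least norm in the affine hull of $\{p_i\}_{i\in J}$. Put $d_i=p_i-\bar p$, so that $d_i\perp\bar p$. Put $\tilde\rho_i=\rho_i-\sum_jc_j\rho_j$. The map $Du=(\langle d_i,u\rangle)_{i\in J}$ is injective on the span of the $d_i$.

Write $\tilde\rho(s)=Du_s+\kappa$, with $u_s$ in that span and $\kappa\perp\operatorname{range}D$. Define $u_q=u_{q-1}-d_{j_q}$. By (10),

$$\tilde\rho(q)=Du_q+\kappa+o(1).$$

Tightness gives $|u_s|,|u_t|=O(l)$. Tightness and (10) also give $\sum_{s<q\le t}\tilde\rho(q)=O(l^2)$. Projecting orthogonally to the range of $D$ yields $(t-s)|\kappa|=O(l^2)$.

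At $s$ and $t$ we have $\Phi=\sum c_i\phi_i+O(l^2)$. So (3) and (10) give

$$\begin{aligned}\hat E_t-\hat E_s&=-\sum_{s<q\le t}\big(\langle d_{j_q},u_q\rangle+\tfrac12|d_{j_q}|^2+\tfrac12|\bar p|^2\big)+O(l^2)\\&=\tfrac12|u_t|^2-\tfrac12|u_s|^2-\tfrac{t-s}2|\bar p|^2+O(l^2).\end{aligned}$$

Moreover, $\sum_{s<q\le t}p_{j_q}=(t-s)\bar p+u_s-u_t$. Hence $\Gamma(s,t)=-\frac{t-s}2|\bar p-\xi|^2+O(l^2)$, which proves the claim.

**Step 2: induction on the number of pieces.** We show that $\Gamma\le CL^{\alpha_r}$ on any interval of $L$ times that uses at most $r$ indices, where $\alpha_1=0$ and $\alpha_r=2/(3-\alpha_{r-1})<1$. For $r=1$ every time is $1$-tight, so Step 1 applies.

Suppose the interval uses the set $J$, with $|J|=r\ge2$. Split it greedily into *rounds*, which are minimal consecutive intervals using all of $J$, followed by an incomplete round. Group the rounds in consecutive pairs. For $1\le l\le L$, call a pair *short* if it contains at most $l$ times.

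For $i,j\in J$, the difference $\phi_i(z_q)-\phi_j(z_q)$ is nonnegative somewhere and nonpositive somewhere in each round. In a pair of rounds, it therefore has a nonnegative increment and a nonpositive increment. By (10), its increments equal $\rho_i-\rho_j+O(1)$, and $\rho_i-\rho_j$ changes by $O(1)$ per step. So every time in a short pair is $l$-tight, for a suitable $C_1$.

By Step 1, the stretch from the start of the first short pair to the end of the last, if there is one, contributes at most $Cl^2$. At most $4L/l$ rounds lie outside it, counting the incomplete one. Delete the last time of each complete round among these. What remains is a family of intervals that use fewer than $r$ indices, joined by $O(L/l)$ single steps. The induction hypothesis and concavity give

$$\Gamma\le Cl^2+C(L/l)\,l^{\alpha_{r-1}}.$$

Taking $l=L^{1/(3-\alpha_{r-1})}$ completes the induction. ∎

### A.5 Proof of Lemma 4

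We may pass to subsequences, so assume that $R^2h$ converges in $[0,\infty]$. If the limit is infinite, then $N=o(R^2)$ and (4) suffices. If it is finite and positive, then $Rh\to0$ and $N=O(R^2)$. Lemma 3 and (4) bound the gain by $CR^2n^{\alpha-1}+Cn$ for every fixed $n$, which again suffices. The remaining case is $R^2h\to0$.

**Step 1: geometry at the minimizer.** This step needs only $Rh\to0$. The iterates tend to $w^*$, so we discard the pieces that are inactive there. Write $\phi_i(z)=\langle p_i,z\rangle+B_i(z)$. Along the window,

$$|B_i|=O(R^2),\qquad|\nabla B_i|=O(Rh),\qquad v_t-v_{t-1}=-p_{j_t}+O(Rh). \tag{11}$$

In particular, $B_i(z_t)$ changes by $O(R^2h)$ per step, and $\sum p_{j_t}=O(R)$ over every subinterval.

Let $\Pi$ be the set of probability vectors $\pi$ with $\sum\pi_ip_i=0$. It is nonempty because $w^*$ is a local minimizer. Let $I$ be the union of their supports, and let $V=\operatorname{span}\{p_i:i\in I\}$. Denote by $P$ and $Q$ the orthogonal projections onto $V$ and $V^\perp$.

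A strictly positive combination of $\{p_i\}_{i\in I}$ vanishes, so $\max_{i\in I}\langle p_i,\zeta\rangle\ge c|\zeta|$ for $\zeta\in V$. Hence $|Pz_t|=O(R^2)$.

By Tucker's theorem [1956], there are $\pi\ge0$ with $\sum\pi_ip_i=0$ and a vector $\xi$ such that $\langle p_i,\xi\rangle\ge0$ and $\pi_i+\langle p_i,\xi\rangle>0$ for all $i$. Thus $\langle p_i,\xi\rangle$ is zero on $I$ and positive off $I$.

Call a time *regular* if $j_t\in I$. Pairing $\sum p_{j_t}=O(R)$ with $\xi$ shows that only $O(R)$ times are not regular. A step or an interval is regular if all its times, including the endpoints, are regular.

Put $\Phi_I=\max_{i\in I}\phi_i$. By linear programming duality, we may define

$$\Psi(z)=\max_{\pi\in\Pi}\sum_i\pi_iB_i(z)=\min_{\zeta\in V}\max_{i\in I}\big(\langle p_i,\zeta\rangle+B_i(z)\big). \tag{12}$$

We have $\Psi\le\Phi_I\le\Phi$, and at each iterate the minimizing $\zeta$ has norm $O(R^2)$.

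For any $\zeta\in V$ of norm $O(R^2)$, use (11) and sum by parts. Since $z_q-z_{q-1}=v_q+O(1)$, we get

$$\sum_{s<q\le t}\langle p_{j_q},Pz_q-\zeta\rangle=\sum_{s<q\le t}|Pv_q|^2+O(R^3)+(t-s)\,o(R^2). \tag{13}$$

At regular times, $\langle p_{j_q},z_q\rangle=\langle p_{j_q},Pz_q\rangle$. At the other $O(R)$ times both sides are $O(R^2)$, because $\langle p_{j_q},z_q\rangle=\Phi(z_q)-B_{j_q}(z_q)$. As $R^3=o(R^2/h)$,

$$\sum_{s<q\le t}\langle p_{j_q},z_q\rangle=\sum_{s<q\le t}|Pv_q|^2+o(R^2/h). \tag{14}$$

**Step 2: oscillation across the kinks loses energy.** From now on $R^2h\to0$. Define

$$H_t=\tfrac12|Pv_t|^2+\Phi_I(z_t)-\Psi(z_t),\qquad0\le H_t=O(R^2).$$

On a regular step, $\hat E-H$ changes by $O(R^2h)=o(1)$. So on regular intervals, Lemma 3 and the last bound in (4) hold with $H$ in place of $\hat E$.

Fix $A\ge1$ and put $T=\lceil AR\rceil$. Let $[s,t]$ be regular with $t-s\le T$, and let $\omega=\max_{s\le q\le t}|Pv_q-Pv_s|$. Split the interval into blocks of $n$ steps and a remainder. Let $S_1,S_2,\dots$ be the sums of $p_{j_q}$ over the blocks.

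By (11), $\omega\le\sum|S_i|+Cn$. By Cauchy–Schwarz, $\sum|S_i|^2/n\ge(\sum|S_i|)^2/T$. Lemma 3 therefore gives $H_t-H_s\le CTn^{\alpha-1}+Cn-\omega^2/(2T)$. Since $n$ is arbitrary,

$$H_t-H_s\le o(R)-\frac{\omega^2}{2T}. \tag{15}$$

Suppose now that $t-s=T$. Since $\sum Pv_q=P(z_t-z_s)+O(1)=O(R^2)$, we have $|Pv_q|\le2\omega+CR/A$ throughout. Let $\zeta$ attain the minimum in (12) at $z_s$. On this interval,

$$\Phi_I(z_q)-\Psi(z_q)\le\langle p_{j_q},Pz_q-\zeta\rangle+o(R^2).$$

By (13), the mean of $H$ over $(s,t]$ is eventually at most $12\omega^2+C_2R^2/A$, with $C_2$ independent of $A$.

Fix $\theta\in(0,1)$ and take $A\ge2C_2/\theta$. If $H\ge\theta R^2$ throughout the interval, then $\omega^2\ge\theta R^2/24$, and (15) gives

$$H_{s+T}-H_s\le-c_\theta T,\qquad c_\theta>0. \tag{16}$$

Put $H^\theta=\max\{H,\theta R^2\}$. On a regular interval $[s,t]$ of any length,

$$H_t^\theta\le H_s^\theta+o(R). \tag{17}$$

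To see this, suppose $H_t>\theta R^2$, and let $q\ge s$ be the earliest time such that $H>\theta R^2$ on $[q,t]$. Then $H_q\le H_s^\theta+C$. Apply (16) to the complete stretches of $T$ steps in $[q,t]$, and (15) to the remainder.

**Step 3: the velocity across the kinks is small on average.** On every step, regular or not, (11) gives

$$|H_q-H_{q-1}|\le C\big(1+\min\{|Pv_q|,|Pv_{q-1}|\}\big). \tag{18}$$

So the non-regular steps change $H^\theta$ by $O(R^2)$ in total.

For each of the $O(R)$ maximal regular intervals, let $L$ be the length of its initial portion on which $H>\theta R^2$. By (15)–(17), the interval changes $H^\theta$ by at most $-c_\theta L+C_\theta R$. After that portion, $H\le2\theta R^2$.

Since $0\le H^\theta=O(R^2)$, summing over the window gives $\sum L\le C'_\theta R^2=o(1/h)$. Thus $H\le2\theta R^2$ at all but $o(1/h)$ times. As $\theta$ is arbitrary,

$$h\sum_q|Pv_q|^2=o(R^2). \tag{19}$$

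**Step 4: the motion along the kinks is conservative.** Define

$$\mathcal D_q=\Psi(z_q)-\Psi(z_{q-1})-\langle\nabla B_{j_q}(z_q),Qv_q\rangle=O(R^2h).$$

We claim that, uniformly in $s$ and $t$,

$$\sum_{s<q\le t}\mathcal D_q=o(R^2). \tag{20}$$

Pass to a subsequence with $Nh\to M'$. The claim is trivial if $M'=0$. Otherwise, view sequences in $q$ as step functions of $\tau=qh$.

The functions $\langle\nabla B_i(z_q),Qv_q\rangle/(R^2h)$ are bounded and have bounded total variation. Indeed, $\nabla B_i/(Rh)$ changes by $O(h)$ per step. The vector $Qv/R$ changes by $O(h)$ at regular times and by $O(1/R)$ at the other $O(R)$ times. By Helly's theorem, these functions converge in $L^1$ along a subsequence. Moreover,

$$B_i(z_q)-B_i(z_{q-1})=\langle\nabla B_i(z_q),Qv_q\rangle+O\big(Rh(1+|Pv_q|)\big).$$

By (19), $B_i(z_q)/R^2$ converges uniformly, along a further subsequence, to a Lipschitz function $\bar B_i(\tau)$ whose derivative is that $L^1$ limit. Then $\Psi(z_q)/R^2$ converges uniformly to $\psi(\tau)=\max_{\pi\in\Pi}\langle\pi,\bar B(\tau)\rangle$.

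We may also assume that the indicators $\mathbf 1\{j_q=i\}$ converge weak-* to functions $\pi_i(\tau)$. Since $h\sum p_{j_q}\to0$ on every interval, $\pi(\tau)\in\Pi$ almost everywhere.

We have $B_{j_q}(z_q)\ge\Psi(z_q)-\langle p_{j_q},z_q\rangle$. By (14) and (19), it follows that $\int\langle\pi,\bar B\rangle\ge\int\psi$ on every interval. So $\pi(\tau)$ attains the maximum defining $\psi(\tau)$ for almost every $\tau$.

At such a $\tau$, the function $\psi(\cdot)-\langle\pi(\tau),\bar B(\cdot)\rangle$ has a minimum. Hence $\psi'=\langle\pi,\bar B'\rangle$ almost everywhere. Pairing the weak-* limit with the $L^1$ limit gives

$$R^{-2}\sum_{q\le\tau/h}\mathcal D_q\longrightarrow\psi(\tau)-\psi(0)-\int_0^\tau\langle\pi,\bar B'\rangle=0.$$

The left side has increments $O(h)$, so the convergence is uniform. This proves (20).

**Step 5: conclusion.** Consider

$$\mathcal L=\hat E+(\theta R^2-H)_+=(\hat E-H)+H^\theta.$$

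The term $(\theta R^2-H)_+$ changes only on steps where $|Pv|\le\sqrt{2\theta}R$ at one endpoint. By (4) and (18), each non-regular step raises $\mathcal L$ by at most $C(1+\sqrt\theta R)$. These steps contribute at most $C\sqrt\theta R^2+O(R)$ in total, with $C$ independent of $\theta$.

By (17), the $O(R)$ regular intervals raise $H^\theta$ by $o(R^2)$ in total. On a regular step, $Qg_q=Q\nabla B_{j_q}(z_q)+O(h)$. The computation that gave (3), applied to $Qv$, shows that $\hat E-H$ rises by at most

$$\mathcal D_q+\gamma|Pv_{q-1}|^2+O(Rh).$$

The terms $\mathcal D_q$ at non-regular steps sum to $O(R^3h)=o(R^2)$ in absolute value. So by (19) and (20), the regular steps of any interval raise $\hat E-H$ by at most $o(R^2)$. Altogether,

$$\hat E_t-\hat E_s\le\theta R^2+\mathcal L_t-\mathcal L_s\le\big(\theta+C\sqrt\theta+o(1)\big)R^2.$$

Since $\theta$ is arbitrary, the lemma follows. ∎

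### A.6 Proof of Lemma 5

All sums run over $1\le t\le N$. Write $g_t=v_{t-1}-v_t-\gamma v_{t-1}$ and sum by parts. Since $z_t-z_{t-1}=v_{t-1}+O(1)$,

$$\sum\langle g_t,z_t\rangle=\langle v_0,z_0\rangle-\langle v_N,z_N\rangle+\sum|v_{t-1}|^2-\gamma\sum\langle v_{t-1},z_t\rangle+O(R/h).$$

Each boundary term is at most $6R^2/(\sqrt\mu\,h)$ in modulus. Quadratic growth and Young's inequality give $\gamma|v_{t-1}||z_t|\le\frac12\Phi(z_t)+\frac{b^2}\mu|v_{t-1}|^2$. Thus

$$\sum\langle g_t,z_t\rangle\le\tfrac12\sum\Phi(z_t)+\Big(1+\frac{b^2}\mu\Big)\sum|v_{t-1}|^2+\Big(\frac{12}{\sqrt\mu}+o(1)\Big)\frac{R^2}h. \tag{21}$$

Note that $\langle e_t,z_t\rangle=O(R)$. Under (C), the gradient of an active piece is a subgradient, so $\Phi(z_t)\le\langle g_t,z_t\rangle+O(R)$. Under (L), we have $Rh\to0$, and second-order Taylor expansion at $w^*$ gives

$$2\Phi(z_t)=\langle g_t,z_t\rangle+\langle p_{j_t},z_t\rangle+o(R^2).$$

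In the second case, use (14) and $\Phi\ge0$. In both cases we obtain

$$\sum\Phi(z_t)\le\sum\langle g_t,z_t\rangle+\sum|v_{t-1}|^2+o(R^2/h).$$

Combine this with (21) and add the kinetic energy. ∎

### A.7 Proof of Theorem 3

(a) Near $w^*$, each $\ell_S$ is $C^2$, and backpropagation returns the gradient of an $\ell_S$ that equals $\ell$ at the current point. It remains to show that $\ell_S\le\ell$ for every $S$.

Restore the true ReLU at the pairs of $Z$ one at a time, from the first layer to the last. A restoration does not lower that pair's output, since $\sigma(u)\ge u$ and $\sigma(u)\ge0$. All downstream pairs still have their assigned linear activations. By continuity, the loss is increasing in this output when $w$ is near $w^*$. So no restoration lowers the loss. Hence $\ell=\max_S\ell_S$, and (L) holds.

(b) Fix the pattern of positive, zero and negative preactivations at a local minimizer $W^*$. Let $\mathcal V$ be the subspace on which the zero preactivations remain zero. On $\mathcal V$ near $W^*$, the vector of outputs is a linear map $JW$. Minimizing over $\mathcal V$ shows that the residual vector is

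$$D=(\mathrm{Id}+JJ^\top/\lambda)^{-1}(J\bar W_{\mathcal V}-y),$$

where $\bar W_{\mathcal V}$ is the projection of $\bar W$ onto $\mathcal V$. This is an invertible affine function of $y$, and there are finitely many patterns. So for almost every $y$, all residuals at all local minimizers are nonzero.

Suppose that $x_i^\top w_r^*=0$. Since $w_r^*\ne0$, the inputs orthogonal to it are linearly independent. Choose $\xi$ orthogonal to the others among them, with $x_i^\top\xi=1$. The directional derivatives of $\ell$ obtained by moving $w_r$ along $\xi$ and $-\xi$ sum to $a_rD_i/\sqrt m$. This number is nonnegative by minimality, and it is nonzero. It is also the derivative in the definition of convex kinks.

By the argument in (a), $\ell=\max_S\ell_S$ near $W^*$. Each $\ell_S$ is a $\lambda$-strongly convex quadratic there, so quadratic growth holds. ∎

### A.8 Proof of Theorem 4

**Example 1.** The function $\ell^0=\max\{u,0,-u\}+s^2/2$ satisfies (C). The tilt is a gradient error of size $\delta\le\sqrt\eta$, and $0\le\ell^\delta\le2\ell^0$. Theorem 2 gives the claim.

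**Example 2.** Extend $F_\pm$ from Section A.3 to linear functions by freezing the initial signs of the positive neurons. Define

$$\tilde\ell^\delta(W)=\tfrac12\sum_\pm(y_\pm-F_\pm+G_\pm)_+^2+\tfrac12|W|^2.$$

Each $G_\pm$ is a finite maximum of linear functions. So $\tilde\ell^0$ is strongly convex and satisfies (C), and its minimum is $4/5$. NAG on $\tilde\ell^\delta$ is NAG on $\tilde\ell^0$ with gradient errors at most $2\delta\le\sqrt\eta$. Theorem 2 therefore applies, with constants independent of $\epsilon$.

From $|W_0|\le1$ we get $F_\pm(W_0)\le1/2$ and $\tilde\ell^0(W_0)\le5/2$. Theorem 2 gives $\tilde\ell^0(W_t)\le12$ for all $t$, and hence $G_\pm\le|W_t|/\sqrt2<7/2$.

We show that this run is also the run of NAG on the network loss. Consider scalar NAG with gradient $\kappa(X_t-Y_t)$, where $\kappa\in\{1,5/4\}$. Since $\gamma^2=9\eta>4\eta\kappa$, its characteristic roots $\lambda_1,\lambda_2$ are real and lie in $(1/2,1)$ for small $\eta$. Its impulse response has the generating function

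$$\frac{\eta\kappa\,x(1+\beta-\beta x)}{(1-\lambda_1x)(1-\lambda_2x)}.$$

The coefficients of $x,x^2,\dots$ are positive and sum to $1$. So $X_t$ is a convex combination of $X_0,Y_0,\dots,Y_{t-1}$, with positive weight on $X_0$.

Apply this first to $u_r$ multiplied by its initial sign, for each positive neuron. Here $\kappa=1$ and $Y_t\ge0$, so the signs never change. Next apply it to $F_\pm$. As long as $F_\pm<y_\pm$, we have $\kappa=5/4$ and $Y=(y_\pm+G_\pm)/5<0.95$. By induction, $F_\pm<0.95<y_\pm$ at all times. Thus $\tilde\ell^\delta$ and $\ell^\delta$ have the same values and gradients along the run, and $\tilde\ell^0=\ell^0$ there.

For $\eta=c\epsilon$ and $t\ge C\epsilon^{-1/2}\log(1/\epsilon)$, Theorem 2 gives $\ell^0(W_t)-4/5\le\epsilon/2$. Strong convexity of $\tilde\ell^0$ then gives $|f(W_t,x_+)-f(W_t,x_-)|=O(\sqrt\epsilon)$. Finally,

$$\ell^\delta(W)-\ell^0(W)=\delta^2-\delta\big(f(W,x_+)-f(W,x_-)\big),$$

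and $\min\ell^\delta\ge4/5$. Hence $\ell^\delta(W_t)-\min\ell^\delta\le\epsilon/2+O(\epsilon^{5/4})\le\epsilon$. ∎
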